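\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ct}{^\dagger}
\newcommand{\ugrp}{\mathbb{U}}
\newcommand{\sugrp}{\mathbb{SU}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\FrN}[1]{\|#1\|_{\mathrm F}}

\title{Brickwork Random Circuits Satisfy a Carbery--Wright Inequality\\ at Linear Depth}
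\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial in the entries of a Haar random unitary is rarely close to zero. We ask whether this remains true, at every scale, when the unitary is itself a random quantum circuit. We show that it does for one-dimensional brickwork circuits on $n$ qubits with Haar random two-qubit gates. Fix a degree $d$ and an exponent $0<s<1/d$. Once the depth exceeds a constant times $n$, every nonzero degree-$d$ polynomial of the circuit falls below $\eps$ times its root mean square with probability $O(\eps^s)$, for all $\eps>0$. Both constants depend only on $d$ and $s$. No exponent above $1/d$ is possible, and at every depth below $n$ the inequality fails exponentially for some quadratic polynomial.

The main tool is deterministic: for fixed $d$, a set of $O(n)$ gates can drive any degree-$d$ polynomial to within a factor $2^{O(n)}$ of its maximum over the unitary group, whatever the other gates are. For the same circuits, at depth at least a large constant times $n$, we deduce:
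\begin{itemize}
\item Every real polynomial of fixed degree has the same law as under the Haar measure, up to a total variation error that is inverse polynomial in the depth;
\item Logarithmic moments, such as the baseline of cross-entropy benchmarking, approach their Haar values;
\item For large $n$, with the other inputs in a pure state, the typical influence of an input qubit on an output qubit is $\Theta(2^{-n/2})$.
\end{itemize}
\end{abstract}

\section{Introduction}

Many arguments about random quantum circuits need to know that some quantity is not too small. The quantity may be an output probability, a correlation function, or a signal that a learning algorithm has to detect. It is usually a polynomial of low degree in the entries of the circuit. For Gaussian variables, such questions are answered by the inequality of Carbery and Wright \cite{CW01}: a degree-$d$ polynomial falls below $\eps$ times its root mean square with probability $O(d\,\eps^{1/d})$, however many variables it has.

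Fefferman, Ghosh and Zhan \cite{FGZ24} proved an inequality of this type for a Haar random unitary, with constants that depend on the dimension. They applied it to the gates of a circuit one at a time, and showed that an input qubit influences an output qubit $D$ layers away by at least $2^{-O(D)}$. Each gate in such an argument costs a constant factor, so the bound gets worse as the circuit gets more random. This suggests a different question. \emph{Does the circuit as a whole satisfy a Carbery--Wright inequality, with constants that do not depend on its size?}

We show that it does, and we find the depth at which this starts, up to a constant factor. Throughout, a \emph{brickwork random circuit} acts on an open chain of $n\geq2$ qubits and has independent Haar random two-qubit gates. A \emph{polynomial} is a polynomial in the entries of a $2^n\times2^n$ unitary and their complex conjugates.

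\begin{theorem}\label{thm:main}
For every $d\geq1$ and $\eta\in(0,1)$ there is a constant $K=K(d,\eta)$ with the following property. Let $\mc C$ be a brickwork random circuit on $n$ qubits of depth $D\geq\poly(d/\eta)\cdot n$. Let $F$ be a polynomial of degree at most $d$ that does not vanish identically on the unitary group. Then for every $\eps>0$,
\begin{equation}\label{eq:main}
\Pr\Big[|F(\mc C)|\leq\eps\,\big(\E|F(\mc C)|^2\big)^{1/2}\Big]\leq K\,\eps^{(1-\eta)/d}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for a brickwork random circuit of any depth $1\leq D<n$, some polynomial $F$ of degree $2$ has $\E|F(\mc C)|^2>0$ and
\[
\Pr\Big[|F(\mc C)|\leq2^{-cn}\big(\E|F(\mc C)|^2\big)^{1/2}\Big]\geq1-2^{-cn}.
\]
\end{theorem}

A few comments on these statements:
\begin{itemize}
\item The constant $K$ does not depend on $n$, $D$ or $F$. There is no additive error and no lower limit on $\eps$.
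\item At the depths in Theorem~\ref{thm:main}, $\E|F(\mc C)|^2$ is within a factor $2$ of its Haar value. Either one can be used as the normalization.
\item The exponent cannot exceed $1/d$. The phase of the entry $\mc C_{11}$ is uniform, so $\Pr[|\mathrm{Re}\,\mc C_{11}|\leq\delta]\geq2\delta/\pi$ for $\delta\leq1$, and we can take $F=(\mathrm{Re}\,U_{11})^d$.
\item If $U$ is Haar random then so is $\mc CU$. Conditioning on $U$ shows that \eqref{eq:main} also holds for the Haar measure in dimension $2^n$. So with this normalization the prefactor need not grow with the dimension, contrary to a remark in \cite{FGZ24}.
\end{itemize}

\paragraph{Why moments are not enough.} Circuits of linear depth are approximate unitary designs of every fixed order \cite{BHH16,BH26}, but no design property implies \eqref{eq:main}. There are exact designs of every order with finite support, and a nonzero linear polynomial can vanish at a point of that support. Nor can we compare densities, since a circuit of polynomial size is supported on a set of Haar measure zero once $n$ is large. Our proof uses moments when $\eps\geq2^{-O(n)}$, and a worst-case property of the architecture below that scale.

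\subsection{Applications}

\subsubsection{Every low-degree statistic has its Haar law}

Output probabilities of deep random circuits were recently shown to approach the Porter--Thomas law \cite{SH26,Hun26}. We extend this from output probabilities to all polynomials of bounded degree. Examples are out-of-time-order correlators of any fixed order, subsystem purities, and acceptance probabilities of algorithms that make a bounded number of queries to $\mc C$ and $\mc C\ct$.

\begin{theorem}\label{thm:tv}
Let $\mc C$ be a brickwork random circuit of depth $D\geq\poly(d)\cdot n$, where $2^n>d$, and let $U$ be Haar random. For every real-valued polynomial $F$ of degree at most $d$,
\[
\tv\big(F(\mc C),F(U)\big)\leq K(d)\cdot D^{-1/(35d)}.
\]
\end{theorem}

The error tends to zero already at linear depth. Total variation distance is unchanged by centering and rescaling, so the theorem describes the fluctuations of $F$ even when they are exponentially small.

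\subsubsection{Logarithmic moments}

Closeness in total variation does not control $\E\log|F|$, because the logarithm is unbounded near zero. Theorem~\ref{thm:main} supplies the missing tail bound.

\begin{corollary}\label{cor:log}
Let $\mc C$ be a brickwork random circuit of depth $D\geq\poly(d)\cdot n$, where $2^n>2d$, and let $U$ be Haar random. For every nonzero polynomial $F$ of degree at most $d$,
\[
\big|\E\log|F(\mc C)|-\E\log|F(U)|\big|\leq K(d)\cdot D^{-1/(140d)}.
\]
\end{corollary}

For $F=\bra xU\ket{0^n}$ this gives $-\E\log|\bra x\mc C\ket{0^n}|^2=n\log2+\gamma_{\mathrm E}+o(1)$ as $n\to\infty$, where $\gamma_{\mathrm E}$ is Euler's constant. Cross-entropy benchmarking uses this value as the score of a uniform sampler \cite{Boi18}.

\subsubsection{Influence in deep circuits}

We can also determine the influence studied in \cite{FGZ24} up to a constant factor, once the depth is linear.

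\begin{theorem}\label{thm:influence}
There are absolute constants $c,C>0$ such that the following holds for a brickwork random circuit $\mc C$ with $n\geq C$ and $D\geq Cn$. Fix an input qubit, an output qubit, and a state $\tau$ of the other inputs. Let $\Phi_{\mc C}$ be the resulting single-qubit channel, and put $v=(2^{-n}\Tr[\tau^2])^{1/2}$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$, all single-qubit states $\rho\neq\rho'$ satisfy
\[
c\,\gamma^8\,v\leq\frac{\FrN{\Phi_{\mc C}(\rho)-\Phi_{\mc C}(\rho')}}{\FrN{\rho-\rho'}}\leq C\gamma^{-1/2}\,v.
\]
\end{theorem}

\subsection{Main Technical Tool: A Linear Number of Gates Controls Every Polynomial}

A circuit of linear depth has order $n^2$ gates. Paying a constant factor for each of them gives \eqref{eq:main} with a prefactor $2^{O(n^2)}$, which is too large to be repaired by moments at that depth. The next theorem lets us pay for only $O(n)$ gates.

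\begin{theorem}\label{thm:zigzag}
In the brickwork architecture of depth $D\geq\poly(d)\cdot n$ there is a set $S$ of at most $\poly(d)\cdot n$ gates with the following property. Fix the gates outside $S$ arbitrarily. Then every polynomial $F$ of degree at most $d$ satisfies
\[
\max_{U\in\ugrp(2^n)}|F(U)|\leq2^{6d^2n}\max_S|F(\mc C)|,
\]
where $\max_S$ ranges over all values of the gates in $S$.
\end{theorem}

The set $S$ is a thin zigzag that crosses the chain three times. The gates between its legs form large unitaries that we do not control, and the theorem holds even if an adversary who knows $F$ chooses them.

\begin{remark}
We do not reach the endpoint $\eta=0$ in Theorem~\ref{thm:main}, and our constant $K$ is not explicit. The constant in the depth is large, so we do not locate the transition more precisely than $\Theta(n)$. All results are for the one-dimensional architecture.
\end{remark}

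\subsection{Related Works}

For the Haar measure on $\ugrp(N)$, the inequality of \cite{FGZ24} has an exponent of order $1/(N^2d)$. Arunachalam, Huang and Sinha \cite{AHS26} improved this to $\Pr[|F|\leq\eps\|F\|_\infty]\leq64N^2\eps^{1/(24\pi d)}$. Both papers apply their inequality to single gates. In particular, \cite{AHS26} bounds a specific two-point correlation by choosing $O(D)$ gates that make it large whatever the other gates are, and then exposing those gates one at a time. We follow this strategy at the smallest scales. The new point in Theorem~\ref{thm:zigzag} is that one set of $O(n)$ gates works for every polynomial and for all larger depths.

In work on random circuits, anti-concentration usually means a bound on the collision probability, which holds at logarithmic depth \cite{DHB22}. This shows that a constant fraction of the output probabilities are not small. The results closest to ours are those of Sen and Hunter-Jones \cite{SH26} and of Hung \cite{Hun26}. The first proves convergence to the Porter--Thomas law at polynomial depth, and includes a small-ball estimate for certain measurement probabilities. The second combines designs with invariance under local unitaries. It gives any constant total variation error at depth $O(n)$, and error $n^{-a}$ at depth $O(n^{2a+1}\log^7n)$. Both concern output probabilities. For that statistic Hung's rate is better than ours at large depth, while ours tends to zero at linear depth. A classical relative of Theorem~\ref{thm:tv} is Kane's theorem that Gaussians with limited independence fool polynomial threshold functions \cite{Kan11}.

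We borrow several other ideas. Tail bounds from design moments go back to Low \cite{Low09}, and smoothing by local invariance is used in \cite{Hun26}. Our sweeps are the sequential circuits of \cite{SSV05}. The formula for correlations on the edge of a lightcone is from \cite{BKP19}. Infinitesimal symmetries were used for distributional approximation on matrix groups by Meckes \cite{Mec08}. The passage from a small-ball bound for a derivative to total variation follows \cite{NP13,BKZ18}.

\section{Technical Overview}

\subsection{Two Ranges of Scales}

Insert random phase gates on $k$ qubits in the middle of the circuit. This does not change its law. Given the rest of the circuit, $F$ is a polynomial on a $k$-dimensional torus, and it is anti-concentrated relative to its maximum there at a cost of $2^{O(k)}$. The two halves of the circuit make the $2^k$ sign patterns on the torus behave like nearly independent samples of $F$. As a result, the maximum is small with probability only $O(2^{-pk/4})$, where $p$ is any constant that the design order can afford.

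We take $k$ to be a small multiple of $\log(1/\eps)$ and $p$ to be a large constant. This proves \eqref{eq:main} as long as $k\leq n$. For smaller $\eps$, the loss of $2^{O(n)}$ from Theorem~\ref{thm:zigzag} is at most a small power of $1/\eps$, so the two ranges meet.

\subsection{Carrying Labels Through the Circuit}

Write the top-degree part of a phase-invariant polynomial as $\Tr[a\cdot U^{\otimes t}\otimes\overline U^{\otimes t}]$. If the $2t$ copies of $U$ could be chosen independently, Pauli strings would suffice to read off $a$. We imitate independence with a register of $O(\log t)$ qubits that travels along the chain. When the register holds the label $\ell$, it applies a Pauli string $P_\ell$ and a phase $z_\ell$. A Fourier coefficient in the phases then isolates the part of $a$ in which the copies carry distinct labels.

That part might be zero. Two more passes of the register, one before and one after, make it large. The gates we do not control never touch the register, so they do not change the norm of this part.

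\subsection{From Small Balls to Total Variation}

The law of the circuit is invariant under rotations on any wire. Averaging many of these rotations approximates the Laplacian of the group, so the law of $F(\mc C)$ barely moves under Brownian motion. Running the motion for time $\log D$ brings it close to the Haar law, for smooth test functions. Theorem~\ref{thm:main}, applied to a derivative of $F$, then extends the comparison to all events.

\section{Preliminaries}

Let $N=2^n$, and let $\T$ be the unit circle. The letters $c,C$ denote positive absolute constants, and $\poly(x)$ stands for $Cx^C$. The letter $K$ denotes a constant that depends only on $d$, $\eta$ and, where it appears, $p$. These constants may change from line to line.

Let $\mc P_d$ be the space of functions on $\ugrp(N)$ given by polynomials of total degree at most $d$. The norms $\|F\|_p$ always refer to the Haar measure. We say that $F$ has \emph{charge} $q$ if $F(zU)=z^qF(U)$ for all $z\in\T$. Every $F\in\mc P_d$ is an orthogonal sum of components $F_q\in\mc P_d$ of charges $|q|\leq d$.

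\begin{definition}
In the brickwork architecture of depth $D$, layer $j\in\{1,\ldots,D\}$ has a gate on qubits $i,i+1$ for each $1\leq i<n$ with $i\equiv j\pmod2$. In the random circuit, the gates are independent and Haar distributed on $\ugrp(4)$. A \emph{block} is a product of consecutive layers.
\end{definition}

For $D\geq2$, the law of $\mc C$ is unchanged if we multiply by a phase or insert a single-qubit unitary on any wire, since a neighboring gate absorbs it.

\begin{proposition}[{\cite[Theorem 1.3]{BH26}}]\label{prop:gap}
In every finite-dimensional unitary representation of $\sugrp(N)$, the average over two brickwork layers (with gates from $\sugrp(4)$, times central phases) differs from the Haar average by at most $1-2^{-53}$ in operator norm.
\end{proposition}

\begin{lemma}\label{lem:moments}
Let $B_1,\ldots,B_m$ be $m\leq3$ independent blocks, each with at least $\ell\geq2$ layers. If $f$ is a polynomial on $\ugrp(N)^m$ of degree at most $t$ in each argument, then
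\[
\big|\E f(B_1,\ldots,B_m)-\E_{\mathrm{Haar}}f\big|\leq N^{5t}e^{-c\ell}\|f\|_2.
\]
\end{lemma}
\begin{proof}
Averaging over a block kills functions of nonzero charge, and Proposition~\ref{prop:gap} applies to functions of charge zero. Hence $g(U_1,\ldots,U_m)=\E f(B_1U_1,\ldots,B_mU_m)-\E_{\mathrm{Haar}}f$ satisfies $\|g\|_2\leq e^{-c\ell}\|f\|_2$. On a translation-invariant space of dimension $M$ we have $\|g\|_\infty\leq\sqrt M\|g\|_2$. Here $M\leq(2N^2+1)^{mt}\leq N^{9t}$. Now evaluate $g$ at the identity.
\end{proof}

The same dimension count, and the lemma with $f=|F|^2$, show that for $F\in\mc P_d$ and $D\geq Cdn$,
\begin{equation}\label{eq:norms}
\|F\|_\infty\leq N^{2d}\|F\|_2,\qquad\tfrac12\|F\|_2^2\leq\E|F(\mc C)|^2\leq2\|F\|_2^2.
\end{equation}

For Hermitian $H$, let $\partial_Hf(U)=\frac{d}{d\theta}f(Ue^{i\theta H})|_{\theta=0}$. If $H^2=I$ and $F\in\mc P_d$, then $\theta\mapsto F(Ue^{i\theta H})$ has frequencies in $\{-d,\ldots,d\}$. By Parseval's identity and Bernstein's inequality,
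\begin{equation}\label{eq:bernstein}
\|\partial_HF\|_2\leq d\|F\|_2,\qquad\|\partial_HF\|_\infty\leq d\|F\|_\infty.
\end{equation}
Let $L=\E_P\,\partial_P^2$, where $P$ is a uniform non-identity Pauli string. This is $N/(N^2-1)$ times the Laplacian of $\sugrp(N)$ in the Frobenius metric, so it commutes with left and right translations. In that metric the Ricci curvature is $N/2$ \cite[Chapter 5]{Mec19} and the diameter is at most $2\pi\sqrt N$. Thus $L$ has Bakry--\'Emery curvature at least $1/2$, which has the following standard consequences.

\begin{proposition}[\cite{BGL14,RS05}]\label{prop:curv}
On $\sugrp(N)$:
\begin{enumerate}
\item[(i)] $\langle f,-Lf\rangle\geq\frac12\|f\|_2^2$ for every smooth $f$ of mean zero.
\item[(ii)] $\|e^{tL}f\|_p\leq\|f\|_2$ whenever $p\geq2$ and $e^t\geq p-1$.
\item[(iii)] The diffusion $B_t$ with generator $L$, started at $I$, can be coupled with a Haar random $B_\infty$ so that $\E\,\mathrm{dist}(B_t,B_\infty)^2\leq4\pi^2Ne^{-t}$.
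\end{enumerate}
\end{proposition}

By \eqref{eq:bernstein} we have $0\leq-L\leq d^2$ on $\mc P_d$. Applying (ii) to $e^{-tL}F_q$ for each charge $q$ and summing gives
\begin{equation}\label{eq:hyper}
\|F\|_p\leq\sqrt{2d+1}\,(p-1)^{d^2}\|F\|_2\qquad(F\in\mc P_d,\ p\geq2).
\end{equation}
By Minkowski's integral inequality, the same bound with the constant squared holds for polynomials of degree at most $d$ in each of two independent Haar unitaries.

\section{The Zigzag Bound}\label{sect:zigzag}

In this section we prove Theorem~\ref{thm:zigzag}. For $t\geq1$ put
\[
J_t=2^8(2t)^{12},\qquad m_t=2t(J_t+1),
\]
and let $r=\lceil\log_2m_d\rceil$, so that $2^r\leq\poly(d)$.

Suppose first that $n<5dr$. Let $S$ consist of all gates in the first $Cdn$ layers, which is at most $\poly(d)\cdot n$ gates. The other layers only translate $F$. So \eqref{eq:norms} gives $\max_S|F(\mc C)|\geq\|F\|_2/\sqrt2\geq N^{-3d}\|F\|_\infty$, as required. From now on $n\geq5dr$, and hence $N\geq m_t^{5t}$ for all $t\leq d$. The proof has four stages.

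\subsection{Sweeps}

Split the qubits into a \emph{register} $A$ of $r$ qubits and \emph{bulk} qubits $b_1,\ldots,b_{n-r}$. A \emph{forward sweep} is a product $g_{n-r}\cdots g_1$, where $g_j$ is any unitary on $A\cup\{b_j\}$. A \emph{backward sweep} is such a product in the opposite order.

\begin{lemma}\label{lem:embed}
If $D\geq\poly(d)\cdot n$, there is a set $S$ of at most $\poly(d)\cdot n$ gates with the following property. For any values of the other gates there are unitaries $W_0,\ldots,W_3$, with $W_1$ and $W_2$ acting only on the bulk, such that the gates in $S$ can realize
\begin{equation}\label{eq:zigzag}
\mc C=W_3T_3W_2T_2W_1T_1W_0
\end{equation}
for all forward sweeps $T_1,T_3$ and all backward sweeps $T_2$.
\end{lemma}
\begin{proof}
Every unitary on $r+1$ adjacent qubits is an exact product of $\poly(2^r)$ nearest-neighbor gates \cite[Section 4.5]{NC10}. So it can be realized by the gates inside that window during $\ell=\poly(d)$ consecutive layers.

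One pass consists of rounds $j=1,\ldots,n-r$, each of $\ell$ layers. The window of round $j$ is the set of positions $j,\ldots,j+r$. Put into $S$ every gate of round $j$ that touches the window, and set those that cross its boundary to the identity. At the start of the round, the register occupies positions $j,\ldots,j+r-1$ and $b_j$ is at position $j+r$. Use the window to apply $g_j$, and then to move $b_j$ to position $j$ and the register one step to the right.

A gate of round $j$ outside $S$ acts either on positions above $j+r$ or on positions below $j$. Gates of the first kind commute with the windows of rounds up to $j$, and with the gates of the second kind in those rounds. They can therefore all be moved to the start of the pass, where they act on the bulk. Gates of the second kind commute with the windows of rounds $j$ and later. They can then be moved to the end of the pass, where they also act on the bulk.

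So the pass is an arbitrary forward sweep between two fixed bulk unitaries, and it leaves the register at the right end. Its mirror image is an arbitrary backward sweep that brings the register back. Three passes give \eqref{eq:zigzag}, with the final reordering of the qubits and all later layers absorbed in $W_3$. They use at most $3n\ell$ layers, and $|S|\leq3n\ell(r+2)$.
\end{proof}

\subsection{Traceless Tensors Overlap Sparse Frames}

Fix $1\leq t\leq d$ and let $R(U)=U^{\otimes t}\otimes\overline U^{\otimes t}$. A tensor in $(\C^N)^{\otimes2t}$ is \emph{traceless} if contracting any of its first $t$ slots with any of its last $t$ slots gives zero. The traceless tensors form a subspace $\mc V$, which is invariant under $R$.

\begin{lemma}\label{lem:frame}
For every $v\in\mc V$ there are orthonormal vectors $u_1,\ldots,u_{2t}\in\C^N$, all supported on one set of at most $m_t$ computational basis states, such that
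\[
\big|\langle u_1\otimes\cdots\otimes u_t\otimes\overline{u_{t+1}}\otimes\cdots\otimes\overline{u_{2t}},\,v\rangle\big|\geq N^{-2t}\|v\|.
\]
\end{lemma}
\begin{proof}
Write $J=J_t$ and $m=m_t$. Scale $v$ so that its largest entry has modulus $1$, and let $(x_1,\ldots,x_{2t})$ be the index of that entry. Then $\|v\|\leq N^t$. Let $\Gamma$ be the Gram matrix of $\ket{x_1},\ldots,\ket{x_{2t}}$, and let $B=(I-\Gamma/2t)^{1/2}$. The entries of $B$ have modulus at most $1$. For $k\leq2t$ and $i\leq J$, draw independent uniform strings $y_{ki}\in\{0,1\}^n$ and phases $z_{ki}\in\T$, and set
\[
u_\ell=\frac1{\sqrt{2t}}\ket{x_\ell}+\frac1{\sqrt J}\sum_{k,i}B_{k\ell}\,z_{ki}\ket{y_{ki}}.
\]
Except with probability $m^2/N$, the strings $y_{ki}$ differ from each other and from every $x_\ell$. In that case the Gram matrix of the $u_\ell$ is $\Gamma/2t+B^2=I$.

Let $Y$ be the inner product in the statement, and expand it slot by slot. The main term takes $\ket{x_\ell}$ in every slot and has modulus $(2t)^{-t}$. Averaging over the phases kills a term unless each pair $(k,i)$ is used equally often in the first $t$ slots and in the last $t$ slots. If some pair is used exactly once in each group, then averaging over $y_{ki}$ is a contraction of $v$, which is zero. So in every surviving term, each pair is used at least four times or not at all.

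Consider the surviving terms in which exactly $j$ slots use such pairs. There are at most $(2t)^j$ choices of the slots, $(2t)^j$ ways to partition them, and $(2tJ)^{j/4}$ ways to assign pairs to the parts. Each term has modulus at most $(2t)^{-t}(2t/J)^{j/2}$. Hence
\[
|\E Y|\geq(2t)^{-t}\Big(1-\sum_{j\geq4}\big((2t)^3J^{-1/4}\big)^j\Big)\geq\tfrac34(2t)^{-t}.
\]
We always have $|Y|\leq m^{2t}$. Since $N\geq m^{5t}$, the outcomes with a collision contribute at most $m^{2t+2}/N\leq\frac14(2t)^{-t}$. So some outcome without a collision has $|Y|\geq\frac12(2t)^{-t}\geq N^{-1}\geq N^{-2t}\|v\|$.
\end{proof}

\subsection{Gathering Distinct Labels}

Number the basis states of the register $1,\ldots,2^r$. Let $\Lambda$ be the projector on $(\C^N)^{\otimes2t}$ that requires the register of slot $\ell$ to be in the state $\ket\ell$, for every $\ell\leq2t$. It commutes with $R(W)$ whenever $W$ acts only on the bulk.

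\begin{lemma}\label{lem:gather}
Let $a$ be an operator on $(\C^N)^{\otimes2t}$ with range in $\mc V$. There is a sweep $T$, of whichever direction we prescribe, with $\FrN{\Lambda R(T)a}\geq N^{-3t}\FrN a$.
\end{lemma}
\begin{proof}
Some column $v$ of $a$ has $\|v\|\geq N^{-t}\FrN a$. Take the vectors $u_\ell$ of Lemma~\ref{lem:frame}, and follow the at most $2^r$ strings that support them. When the sweep reaches $b_j$, these strings take at most $2^r$ values on $A\cup\{b_j\}$. Choose $g_j$ to be a permutation of basis states that sends all these values to states with $b_j=0$.

At the end, each $u_\ell$ has become $u_\ell'\otimes\ket{0\cdots0}$, where the $u'_\ell$ are orthonormal register states. Absorb into the last gate a register unitary that sends each $u'_\ell$ to $\ket\ell$. Then $R(T)$ maps the unit vector $u_1\otimes\cdots\otimes\overline{u_{2t}}$ into the range of $\Lambda$, and so $\|\Lambda R(T)v\|\geq N^{-2t}\|v\|$.
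\end{proof}

\subsection{Reading Off the Top Degree}

Let $\mc Q_t$ be the set of elements of $\mc P_{2t}$ with charge zero. Take $S$ from Lemma~\ref{lem:embed} and fix the other gates. We show by induction on $t\leq d$ that
\begin{equation}\label{eq:induct}
\|G\|_\infty\leq N^{9t^2}\max_S|G(\mc C)|\qquad\text{for all }G\in\mc Q_t.
\end{equation}
The case $t=0$ is trivial. Let $t\geq1$, and write $\mu=\max_S|G(\mc C)|$.

The space $\mc V^\perp$ is spanned by tensors that contain the invariant vector $\sum_x\ket x\ket x$ in a pair of slots, one from each group. So the matrix coefficients of $R$ on $\mc V^\perp$ lie in $\mc Q_{t-1}$, and we can write
\[
G(U)=\Tr[aR(U)]+G'(U),\qquad G'\in\mc Q_{t-1},
\]
where $a$ and $a\ct$ have range in $\mc V$. By averaging, we may assume that $a$ commutes with permutations of the first $t$ slots and of the last $t$ slots.

For a circuit of the form \eqref{eq:zigzag} we have $\Tr[aR(\mc C)]=\Tr[a'R(T_2)]$, where
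\[
a'=R(W_1T_1W_0)\,a\,R(W_3T_3W_2).
\]
Choose $T_1$ by applying Lemma~\ref{lem:gather} to $R(W_0)a$, and put $a_1=\Lambda R(W_1T_1W_0)a$. Then choose the backward sweep $T_3\ct$ by applying the lemma to $R(W_3)\ct a_1\ct$. Since $\Lambda$ commutes with $R(W_1)$ and $R(W_2)$,
\begin{equation}\label{eq:gathered}
\FrN{\Lambda a'\Lambda}\geq N^{-6t}\FrN a.
\end{equation}
We regard $\Lambda a'\Lambda$ as an operator $a''$ on the $2t$ copies of the bulk.

Now take
\[
T_2=\sum_\ell z_\ell\,\ket\ell\bra\ell\otimes P_\ell,
\]
where $z_\ell\in\T$ and the $P_\ell$ are Pauli strings on the bulk. This is a sweep, because each $P_\ell$ is a product over qubits. Multiply $G(\mc C)$ by $\overline{z_1}\cdots\overline{z_t}\,z_{t+1}\cdots z_{2t}$ and average over the phases. The term $G'$ has degree less than $2t$ in the phases, so it disappears. In $R(T_2)$, the only labels that survive are a permutation of $1,\ldots,t$ followed by a permutation of $t+1,\ldots,2t$. They all contribute equally, by the symmetry of $a'$. Therefore
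\[
(t!)^2\,\big|\Tr\big[a''\cdot P_1\otimes\cdots\otimes P_t\otimes\overline{P_{t+1}}\otimes\cdots\otimes\overline{P_{2t}}\big]\big|\leq\mu.
\]
These tensor products form an orthogonal basis of the operators on a space of dimension at most $N^{2t}$, so $\FrN{a''}\leq N^t\mu$. By \eqref{eq:gathered}, $\FrN a\leq N^{7t}\mu$, and hence $|\Tr[aR(U)]|\leq N^{8t}\mu$ for every unitary $U$. It follows that $\max_S|G'(\mc C)|\leq(1+N^{8t})\mu$. The induction hypothesis gives
\[
\|G\|_\infty\leq N^{8t}\mu+N^{9(t-1)^2}(1+N^{8t})\mu\leq N^{9t^2}\mu,
\]
which proves \eqref{eq:induct}.

Finally, let $F\in\mc P_d$. A gate in $S$ can absorb a global phase, so $\max_S|F_q(\mc C)|\leq\max_S|F(\mc C)|$ for every $q$. Apply \eqref{eq:induct} to $|F_q|^2\in\mc Q_d$ and sum over $q$. The resulting factor is $(2d+1)N^{9d^2/2}\leq N^{6d^2}$. This completes the proof of Theorem~\ref{thm:zigzag}. \qed

\section{Anti-Concentration for Random Circuits}\label{sect:main}

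We first state three lemmas and deduce Theorem~\ref{thm:main} from them. Their proofs follow, and the section ends with the proof of Theorem~\ref{thm:lower}. Throughout, $s=(1-\eta)/d$.

A function $f$ on $\T$ has \emph{width} $d$ if $z^bf(z)$ is a polynomial in $z$ of degree at most $d$, for some integer $b$. A \emph{circle} is a family of unitaries $I+(z-1)\Pi$, $z\in\T$, where $\Pi$ is an orthogonal projector. If $F\in\mc P_d$ has charge $q$, its monomials have degree at most $(d+q)/2$ in $U$ and at most $(d-q)/2$ in $\overline U$. So $F$ has width $d$ along every two-sided translate of a circle.

\begin{lemma}\label{lem:torus}
If $f:\T^m\to\C$ is nonzero and has width $d$ in each variable, then $\E|f|^{-s}\leq\eta^{-m}\|f\|_\infty^{-s}$.
\end{lemma}

\begin{lemma}\label{lem:large}
Let $F\in\mc P_d$ have a single charge and $\|F\|_2=1$. Let $0\leq k\leq n$, let $p\geq2$ be even, and let $D\geq Cdpn$. Then for every $\eps>0$,
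\[
\Pr\big[|F(\mc C)|\leq\eps\big]\leq K\,2^{-pk/4}+\eta^{-k}(2\eps)^s.
\]
\end{lemma}

\begin{lemma}\label{lem:sphere}
Let $f$ be a complex polynomial of degree at most $d$ on $\R^4$ that does not vanish identically on the sphere $S^3$. For uniform $x\in S^3$ and every $\eps>0$, we have $\Pr[|f(x)|\leq\eps\max_{S^3}|f|]\leq K\eps^{1/d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:norms} and Markov's inequality, it suffices to show that
\begin{equation}\label{eq:neg}
\E|F(\mc C)|^{-s}\leq K\|F\|_2^{-s}.
\end{equation}
Assume $\|F\|_2=1$, and suppose first that $F$ has a single charge.

There is a fixed sequence of $24$ circles whose product covers $\ugrp(4)$. Indeed, every element is a product of six two-level unitaries in a fixed order, and Euler angles express each of these through four circles. Take $S$ from Theorem~\ref{thm:zigzag}, and multiply each gate in $S$ by such a product with independent uniform parameters. The law of the circuit does not change. Conditioned on the original gates, $F$ becomes a function on $\T^{24|S|}$ of width $d$ in each variable, whose maximum modulus is at least $N^{-6d^2}$. Lemma~\ref{lem:torus} gives
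\begin{equation}\label{eq:small}
\Pr\big[|F(\mc C)|\leq\eps\big]\leq\eta^{-24|S|}N^{6d}\eps^s\leq2^{bn}\eps^s,
\end{equation}
where $b\leq\poly(d/\eta)$ depends only on $d$ and $\eta$. We may assume $2^b\geq1/\eta$.

Put $\beta=bd/\eta$, and write $\eps=2^{-x}$ with $x\geq0$. There are two cases.
\begin{itemize}
\item If $x\geq\beta n$, then $2^{bn}\leq\eps^{-\eta/d}$, and we use \eqref{eq:small}.
\item If $x<\beta n$, we use Lemma~\ref{lem:large} with $k=\lfloor x/\beta\rfloor$ and $p=4\lceil\beta\rceil$. Then $2^{-pk/4}\leq2^\beta\eps$ and $\eta^{-k}\leq\eps^{-\eta/d}$. The required depth $Cdpn$ is at most $\poly(d/\eta)\cdot n$.
\end{itemize}
In both cases $\Pr[|F(\mc C)|\leq\eps]\leq K\eps^{(1-2\eta)/d}$. Using this with $\eta/4$ in place of $\eta$ and integrating proves \eqref{eq:neg} for a single charge.

For general $F$, choose $q$ with $\|F_q\|_2\geq(2d+1)^{-1/2}$, and let
\[
\widetilde F(U)=\tfrac12\big(F(U)+(-1)^qF(-U)\big)=\sum_{q'\equiv q\ (\mathrm{mod}\ 2)}F_{q'}(U).
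\]
The function $z^{-q}\widetilde F(zU)$ has width $d$ in the variable $z^2$, and its maximum modulus is at least $|F_q(U)|$. Since $z\mc C$ has the law of $\mc C$, Lemma~\ref{lem:torus} gives
\[
\E|\widetilde F(\mc C)|^{-s}\leq\eta^{-1}\E|F_q(\mc C)|^{-s}\leq K.
\]
Finally, let $h\in\sugrp(2)=S^3$ be Haar random and act on the first qubit. Then $h\mc C$ has the law of $\mc C$. The map $h\mapsto F(h\mc C)$ is a polynomial of degree at most $d$ on $S^3$. Its maximum modulus is at least $|\widetilde F(\mc C)|$, because $\pm I\in\sugrp(2)$. Since $s<1/d$, Lemma~\ref{lem:sphere} gives $\E|F(\mc C)|^{-s}\leq K\,\E|\widetilde F(\mc C)|^{-s}$, and \eqref{eq:neg} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:torus}}

For $m=1$ we factor the polynomial, as in \cite{FGZ24}. Write $|f(z)|=\alpha\prod_i|z-w_i|$ with at most $d$ factors, so that $\|f\|_\infty\leq\alpha\prod_i(1+|w_i|)$. If $\theta\in[0,\pi]$ is the angle between $z$ and $w$, then
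\[
|z-w|\geq(1+|w|)\sin(\theta/2)\geq(1+|w|)\,\theta/\pi.
\]
H\"older's inequality now gives $\E(|f|/\|f\|_\infty)^{-s}\leq\int_0^1x^{-sd}\,dx=1/\eta$.

For general $m$, let $z^*$ maximize $|f|$. The one-variable bound gives
\[
\E_{z_1}|f(z_1,z_2,\ldots,z_m)|^{-s}\leq\eta^{-1}|f(z_1^*,z_2,\ldots,z_m)|^{-s}.
\]
Repeat this for each of the other variables. \qed

\subsection{Proof of Lemma~\ref{lem:large}}

Write $\mc C=VW$, where $V$ and $W$ are blocks of at least $D/3$ layers. For $z\in\T^k$, let $h(z)$ apply $\mathrm{diag}(1,z_j)$ to qubit $j$ for each $j\leq k$. Then $Vh(z)W$ has the law of $\mc C$. Let $\mc H=\{h(z):z\in\{\pm1\}^k\}$, and define
\[
M(V,W)=\E_{h\in\mc H}|F(VhW)|^2.
\]
If $M\geq1/2$, then $\max_z|F(Vh(z)W)|\geq1/2$, and Lemma~\ref{lem:torus} bounds the conditional probability of $|F|\leq\eps$ by $\eta^{-k}(2\eps)^s$. It remains to show that $\Pr[M<1/2]\leq K2^{-pk/4}$.

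First let $V$ and $W$ be Haar random. Then $U=VW$ is independent of $W$, and
\[
M-1=\E_{h\in\mc H}\,G(UW\ct hW),\qquad G=|F|^2-1.
\]
The function $G$ lies in $\mc Q_d$ and has mean zero, and $\|G\|_2\leq K$ by \eqref{eq:hyper}. Split it into isotypic components $G_\lambda$, indexed by highest weights $\lambda\neq0$. Averaging over the subgroup $W\ct\mc HW$ is an orthogonal projection, so Schur's lemma gives
\begin{equation}\label{eq:variance}
\E(M-1)^2=\E_{W,h}\big\langle G,\,G(\,\cdot\,W\ct hW)\big\rangle=\sum_\lambda\|G_\lambda\|_2^2\;\E_{h\in\mc H}\frac{\chi_\lambda(h)}{\chi_\lambda(I)}.
\end{equation}

Let $h\neq I$ and $X=W\ct hW$. The character ratio in \eqref{eq:variance} is the expectation of the diagonal matrix coefficient of $X$ at a unit highest weight vector. That coefficient equals $\prod_{i\leq N}(\det X_{[i]})^{\lambda_i-\lambda_{i+1}}$, where $X_{[i]}$ is the leading $i\times i$ submatrix and $\lambda_{N+1}=0$. The entries of $\lambda$ sum to zero, and its positive entries sum to at most $d$. So the number $j$ of positive entries satisfies $1\leq j\leq d$ and $\lambda_j>\lambda_{j+1}$. Every minor of a unitary has modulus at most $1$. By Hadamard's inequality,
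\[
\frac{|\chi_\lambda(h)|}{\chi_\lambda(I)}\leq\E|\det X_{[j]}|\leq\Big(\sum_{i\leq j}\E|X_{i1}|^2\Big)^{1/2}\leq\sqrt{2d/N}.
\]
Here we used $\E|X_{i1}|^2\leq N/(N^2-1)$, which holds because $h$ is a traceless unitary. Since $k\leq n$, we obtain $\E(M-1)^2\leq K2^{-k/2}$. The two-variable form of \eqref{eq:hyper} then gives $\E(M-1)^p\leq K2^{-pk/4}$.

Now return to the circuit. The polynomial $(M-1)^p$ has degree at most $2dp$ in each argument, and it is bounded by $N^{4dp}$. By Lemma~\ref{lem:moments}, its expectation changes by at most $N^{14dp}e^{-cD}\leq N^{-p}$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sphere}}

Let $\sigma$ be the uniform measure on $S^3$, and let $\|f\|$ be the maximum of $|f|$ there. Fix $\eps_0>0$. Let $B$ be the supremum of $\eps^{-1/d}\sigma\{|f|\leq\eps\|f\|\}$ over all nonzero $f$ of degree at most $d$ and all $\eps\geq\eps_0$. It is finite, and we must bound it independently of $\eps_0$. Below, $\|f\|=1$ and $\eps_0\leq\eps\leq1$.

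\paragraph{Small caps.} Take stereographic coordinates $y\in\R^3$ centered at any point. The polynomials of degree at most $d$ on $S^3$ are exactly the functions
\[
f(y)=\frac{g(y)}{(1+|y|^2)^d},\qquad g\in\mathrm{span}\{|y|^{2j}y^\alpha:j+|\alpha|\leq d\}.
\]
For $0<\delta\leq1$, the function $f_\delta(y)=g(\delta y)/(1+|y|^2)^d$ is again of this form, and $|f_\delta(y)|\leq|f(\delta y)|$. Since $\deg g\leq2d$, comparing coefficients gives $\|f_\delta\|\geq\kappa\delta^{2d}$ for some $\kappa=\kappa(d)\in(0,1]$. On the unit ball, $\sigma$ is comparable to Lebesgue measure. Hence
\[
\sigma\{|y|\leq\delta,\ |f|\leq\eps\}\leq C\delta^3\,\sigma\{|f_\delta|\leq\eps\}\leq C\kappa^{-1/d}\delta\cdot B\eps^{1/d}.
\]
Fix $\delta=\delta(d)$ so that this is at most $\frac12B\eps^{1/d}$.

\paragraph{Away from one cap.} A nonzero $f_0$ vanishes to order greater than $d$ at no more than one point. Otherwise, take a Euclidean circle through two such points and a point where $f_0\neq0$. On it, $f_0$ would be a nonzero trigonometric polynomial of degree at most $d$ with more than $2d$ zeros, counted with multiplicity.

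Remove the open cap $|y|<\delta$ around the exceptional point, if there is one. At each remaining point, some directional derivative of $\mathrm{Re}f_0$ or $\mathrm{Im}f_0$, of order $j\leq d$ in a chart, is nonzero. It stays bounded away from zero on a small box, for all $f$ near $f_0$. If $j\geq1$ and $|u^{(j)}|\geq a$ on an interval, then $\{|u|\leq\eps\}$ has length $O_j((\eps/a)^{1/j})$ \cite{CCW99}. So the box contributes $O(\eps^{1/d})$ to $\sigma\{|f|\leq\eps\}$, and this is also true when $j=0$.

Finitely many boxes cover the complement of the cap, and finitely many neighborhoods cover the compact set $\{\|f\|=1\}$. Therefore $B\leq K+B/2$, with $K$ depending only on $d$. \qed

\subsection{Failure Below Linear Depth}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_i=1+2D(i-1)$, and let $m$ be the largest index with $x_m+D\leq n$. Then $m\geq1$ and $(2m+1)D\geq n$, so $mD\geq n/3$. Define
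\[
F(U)=\frac1N\Tr\Big[\Big(\prod_{i\leq m}Z_{x_i+D}\Big)\,U\,\Big(\prod_{i\leq m}Z_{x_i}\Big)\,U\ct\Big].
\]
The operator $\mc CZ_{x_i}\mc C\ct$ is supported in $[x_i-D+1,x_i+D]$, and these intervals are disjoint. Hence $F(\mc C)=\prod_iY_i$, where $Y_i=N^{-1}\Tr[Z_{x_i+D}\,\mc CZ_{x_i}\mc C\ct]$.

Fix $x=x_i$ and evolve $Z_x$ through $j$ layers. Let $w_j\in\R^3$ list the coefficients of the three single-qubit Paulis $\sigma_a$ at position $x+j$. Before layer $j$, the evolved operator is trivial at that position. So $w_j=M_jw_{j-1}$, where
\[
(M_j)_{ba}=\tfrac14\Tr\big[(I\otimes\sigma_b)\,G_j(\sigma_a\otimes I)G_j\ct\big]
\]
and $G_j$ is the gate of layer $j$ on positions $x+j-1$ and $x+j$. The number $Y_i$ is a coordinate of $w_D$. Different $i$ use different gates, so the $Y_i$ are independent.

The law of $M_j$ is invariant under rotations on either side. Thus $\|w_D\|$ is a product of $D$ independent copies of $\xi=\|M_1w_0\|$, and the direction of $w_D$ is uniform and independent of its length. The variable $\xi$ is a continuous function of the gate, equal to $0$ at the identity and to $1$ at the swap. So $\kappa=\E\xi/(\E\xi^2)^{1/2}$ is an absolute constant in $(0,1)$. It follows that $\E F(\mc C)^2>0$ and
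\[
\E|F(\mc C)|\leq\kappa^{n/3}\big(\E F(\mc C)^2\big)^{1/2}.
\]
Markov's inequality proves the theorem with $2^{-c}=\kappa^{1/6}$.
\end{proof}

\section{Applications}

\subsection{Total Variation Distance}

In this subsection we prove Theorem~\ref{thm:tv}. We may assume that $F$ has Haar mean zero and $\|F\|_2=1$. Under the hypotheses of the theorem we have the following two lemmas.

\begin{lemma}\label{lem:smooth}
If $\phi:\R\to\R$ is smooth and $|\phi'|,|\phi''|\leq1$, then $|\E\phi(F(\mc C))-\E\phi(F(U))|\leq KD^{-1/5}$.
\end{lemma}

\begin{lemma}\label{lem:shift}
For $X=F(\mc C)$ or $X=F(U)$, and every $h\in\R$, we have $\tv(X,X+h)\leq K|h|^{1/(2d+1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $g$ be an independent standard Gaussian, and let $0<h\leq1$. For a Borel set $E$, the function $\phi(x)=\Pr[x+hg\in E]$ has $|\phi'|,|\phi''|\leq h^{-2}$. The two lemmas give
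\[
\tv\big(F(\mc C),F(U)\big)\leq K\big(h^{1/(2d+1)}+h^{-2}D^{-1/5}\big).
\]
Balancing the two terms gives $KD^{-1/(5(4d+3))}\leq KD^{-1/(35d)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We first show that every real $F\in\mc P_d$ with $\|F\|_2=1$ satisfies
\begin{equation}\label{eq:stationary}
\big|\E\,L(\phi\circ F)(\mc C)\big|\leq KD^{-1/4}.
\end{equation}
Let $m=\lfloor\sqrt{D/n}\rfloor$, and cut the circuit into $m+1$ blocks of at least $\ell=\lfloor\sqrt{nD}/2\rfloor$ layers. Let $W_i$ be the product of the first $i$ blocks, and put $H_{ij}=W_i\ct Z_jW_i$ for $1\leq i\leq m$ and $1\leq j\leq n$. The unitary $\mc Ce^{i\theta H_{ij}}$ is the circuit with a rotation inserted on one wire, so its law does not depend on $\theta$. Hence $\E\,\partial_{H_{ij}}^2(\phi\circ F)(\mc C)=0$. By the chain rule,
\[
\partial_H^2(\phi\circ F)=\phi'(F)\,\partial_H^2F+\phi''(F)\,(\partial_HF)^2.
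\]
Let $Q(U,H)$ be either $\partial_H^2F(U)$ or $(\partial_HF(U))^2$, and put $\widetilde Q(U,H)=Q(U,H)-\E_PQ(U,P)$. To prove \eqref{eq:stationary}, it suffices to show in both cases that
\begin{equation}\label{eq:second}
\E\Big(\frac1{mn}\sum_{i,j}\widetilde Q(\mc C,H_{ij})\Big)^2\leq\frac K{\sqrt{nD}}.
\end{equation}

Suppose first that the blocks are Haar random, so that $\mc C,W_1,\ldots,W_m$ are independent and Haar random. For independent Haar $U$ and $W$, put $Y_P=\widetilde Q(U,W\ct PW)$. The function $Q(U,\cdot)$ is a quadratic form, and the non-identity Paulis are an orthogonal basis of the traceless Hermitian matrices, all of the same norm. So $\sum_PY_P=0$ identically. Given $U$, all the $Y_P$ have the same law, and therefore mean zero. This shows that terms of \eqref{eq:second} with different $i$ are uncorrelated.

Let $\nu=\E Y_P^2$. By \eqref{eq:bernstein} and \eqref{eq:hyper}, $\nu\leq K$. By Clifford symmetry, $\E Y_PY_{P'}$ takes one value $\nu_+$ on distinct commuting pairs and one value $\nu_-$ on anticommuting pairs. There are $2n+1$ pairwise anticommuting Paulis, and the sum of their $Y_P$ has nonnegative second moment. So $\nu_-\geq-\nu/(2n)$. The identity $\sum_PY_P=0$ gives
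\[
\nu+(N^2/2-2)\,\nu_++(N^2/2)\,\nu_-=0,
\]
and hence $\nu_+\leq\nu/n$. For Haar blocks, the left side of \eqref{eq:second} is thus at most $2\nu/(mn)\leq K/\sqrt{nD}$.

Each product of two terms in \eqref{eq:second} involves at most two cuts. It is therefore a polynomial of degree $O(d)$ in at most three independent blocks, and it is bounded by $N^{O(d)}$. By Lemma~\ref{lem:moments}, returning to the circuit changes its expectation by at most $N^{O(d)}e^{-c\ell}$. This is at most $K/\ell$ when $D\geq Cd^2n$. So \eqref{eq:second} and \eqref{eq:stationary} hold.

Now let $B_t$ be the diffusion of Proposition~\ref{prop:curv}, independent of $\mc C$. Since $L$ commutes with translations, we can apply \eqref{eq:stationary} to $F(\,\cdot\,B_t)$ and integrate in time:
\begin{equation}\label{eq:flow}
\big|\E\phi(F(\mc CB_t))-\E\phi(F(\mc C))\big|\leq KtD^{-1/4}.
\end{equation}
Take the coupling in Proposition~\ref{prop:curv}(iii), and write $B_t=B_\infty e^{iH}$, where $H$ is traceless and $\FrN H=\mathrm{dist}(B_t,B_\infty)$. Conjugating the pair by an independent Haar unitary preserves both marginals. So we may assume that the law of $H$ is invariant under conjugation. By \eqref{eq:norms} and \eqref{eq:bernstein},
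\[
\E|F(\mc CB_t)-F(\mc CB_\infty)|^2\leq2\,\E\|\partial_HF\|_2^2=\frac{2\,\E\FrN H^2}N\,\E_P\|\partial_PF\|_2^2\leq Ke^{-t}.
\]
The product $\mc CB_\infty$ is Haar random on $\ugrp(N)$, because the law of $\mc C$ is invariant under phases. Take $t=\log D$ and combine this bound with \eqref{eq:flow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
It suffices to treat $X=F(\mc C)$, since $\mc CU$ is Haar random and we can condition on $U$. Write $\mc C=VW$, cutting near the middle after an even number of layers. Let $f(\theta)=F(Ve^{i\theta Z_1}W)$. For uniform $\theta$, the variable $f(\theta)$ has the law of $X$, and $f'(\theta)$ has the law of $\dot F(V,W):=f'(0)$.

The function $G(W)=\|\dot F(\cdot,W)\|_2^2$ lies in $\mc P_{2d}$, and its Haar mean is $\langle F,-LF\rangle$. Since $d<N$, averaging over the center of $\sugrp(N)$ kills every $F_q$ with $q\neq0$. So $F$ has mean zero on every coset of $\sugrp(N)$, and Proposition~\ref{prop:curv}(i) gives $\|G\|_2\geq1/2$. Apply \eqref{eq:neg} with $\eta=1/2$, first to $V$ and then to $W$:
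\[
\E|\dot F(V,W)|^{-1/(2d)}\leq K\,\E\,G(W)^{-1/(4d)}\leq K.
\]
Thus $\Pr[|f'(\theta)|\leq\delta]\leq K\delta^{1/(2d)}$ for every $\delta>0$.

Now fix $V$ and $W$. Then $f$ is a real trigonometric polynomial of degree at most $d$. So the set $\{|f'|>\delta\}$ splits into $O(d)$ arcs, on each of which $f'$ is monotone and of constant sign. The image under $f$ of the measure $d\theta/2\pi$ on such an arc has a monotone density on an interval, bounded by $1/(2\pi\delta)$. Shifting it by $h$ changes it by at most $|h|/\delta$ in $L^1$. Therefore
\[
\tv(X,X+h)\leq K\big(\delta^{1/(2d)}+|h|/\delta\big).
\]
Choose $\delta=|h|^{2d/(2d+1)}$.
\end{proof}

\subsection{Logarithmic Moments}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Scale $F$ so that $\|F\|_2=1$. Theorem~\ref{thm:tv}, applied to $|F|^2$, couples $|F(\mc C)|$ and $|F(U)|$ so that they differ with probability at most $KD^{-1/(70d)}$. We have $\log^2x\leq K(x^{-1/(2d)}+x^2)$ for all $x>0$. By \eqref{eq:norms} and \eqref{eq:neg}, which also holds for $U$, both logarithms have second moment at most $K$. The Cauchy--Schwarz inequality completes the proof.
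\end{proof}

\subsection{Influence in Deep Circuits}

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
For $a,b\in\{1,2,3\}$, let $A_a=\sigma_a\otimes\tau$, and let $O_b$ be the Pauli $\sigma_b$ on the output qubit. Define $M(U)_{ba}=\frac12\Tr[O_bUA_aU\ct]$. The ratio in the theorem lies between the smallest and largest singular values of the $3\times3$ matrix $M=M(\mc C)$. It therefore lies between $|\det M|/\FrN M^2$ and $\FrN M$.

Under the Haar measure, each entry has second moment $\frac12v^2N^2/(N^2-1)$. By \eqref{eq:norms} and Markov's inequality, $\FrN M^2\leq Cv^2/\gamma$ with probability at least $1-\gamma/2$.

To estimate $\|\det M\|_2$ we use the Weingarten formula \cite{CS06}. It writes the Haar mean of a product of six entries as a sum over pairs of permutations $\alpha,\alpha'\in S_6$. Each term is $2^{-6}$ times a product of traces of the $O$'s along the cycles of $\alpha$, and of the $A$'s along the cycles of $\alpha'$, times a weight. The weight is $N^{-6}(1+O(N^{-2}))$ when $\alpha'=\alpha^{-1}$, and $O(N^{-7})$ otherwise.

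All these operators are traceless, so only permutations without fixed points contribute. The product of traces of the $A$'s is at most $(2\Tr[\tau^2])^3$ in modulus. That of the $O$'s is at most $N^3$ when $\alpha$ is a pairing, and at most $N^2$ otherwise. So, up to $O(v^6/N)$, only the terms in which $\alpha=\alpha'$ is a pairing remain. These give the sixth moments of independent centered Gaussians of variance $v^2/2$. Hence
\[
\|\det M\|_2^2=\big(6/8+O(1/N)\big)v^6\geq v^6/2
\]
once $n\geq C$. Theorem~\ref{thm:main} with $d=6$ and $\eta=1/7$ now gives $|\det M|\geq c\gamma^7v^3$ with probability at least $1-\gamma/2$. A union bound finishes the proof.
\end{proof}

\end{document}
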